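# LOWER BOUNDS FOR LONG-STEP INTERIOR POINT ALGORITHMS ON TRANSPORTATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider Hitchcock transportation problems with $m$ supply points, $n$ demand points and positive integer data at most $M$. Mizuno and Masuzawa proved that their long-step primal-dual Algorithm **A** stops within $O(mn\log nM)$ iterations. We show that this bound is attained, up to a constant factor, when $n$ is large, $4\log^* n\le m\le n$ and $n^C\le M\le 2^{n^{1/3}}$. Here $C$ depends only on the two parameters of the algorithm. For $4\le m<4\log^* n$, our lower bound loses only the $\lfloor m/4\rfloor$-fold iterated logarithm of $n$. The algorithm runs from its own initial point. The lower bound also holds for all step sizes in $(0,1]$ that respect the wide neighborhood, and for all centering parameters bounded away from $0$ and $1$.

## 1. Introduction

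Let $m\le n$, and let $a_i$, $b_j$, $c_{ij}$ ($1\le i\le m$, $1\le j\le n$) be positive integers at most $M$ with $\sum_i a_i=\sum_j b_j=r$. The Hitchcock transportation problem is

$$(P)\qquad \min\ \sum_{i,j}c_{ij}x_{ij}\quad\text{subject to}\quad \sum_j x_{ij}=a_i,\quad \sum_i x_{ij}=b_j,\quad x\ge0 .$$

It has $N=mn$ variables.

Mizuno and Masuzawa [9] gave two interior point algorithms for $(P)$. Algorithm **A** is the long-step method of Kojima, Mizuno and Yoshise [7], started from the plan $x_{ij}=a_ib_j/r$. It takes $O(mn\log nM)$ iterations. Algorithm **B** applies a short-step method to an enlarged problem and takes $O(n\log nM)$ iterations. Much faster algorithms for $(P)$ are now known [3], and other kinds of steps need fewer iterations in wide neighborhoods [1, 6]. For the steps of [7], the guarantee is still linear in $N$ (see [6, Section 1.1]).

In [9], the structure of $(P)$ reduces the logarithmic factor and the work per iteration, but the factor $mn$ is inherited from general linear programming. One might expect the structure to reduce this factor too, since the matrix is totally unimodular and its rank is only $m+n-1$.

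We show that it does not. Put

$$\lambda_0=n,\qquad \lambda_{i+1}=\max\{1,\log_2\lambda_i\},\qquad \lambda=\lambda_{\lfloor m/4\rfloor},$$

and let $\log^*n$ be the least $i$ with $\lambda_i=1$. For large $n$, $4\le m\le n$ and $n^C\le M\le2^{n^{1/3}}$, we construct a problem on which Algorithm **A** takes

$$\Omega\left(\frac{mn\log M}{\lambda}\right)$$

iterations. If $m\ge4\log^*n$, then $\lambda=1$ and the bound of [9] is exact in order. With only four supply points, the lower bound is $\Omega(n\log M/\log n)$.

The closest earlier lower bounds concern other linear programs. Todd and Ye [11] showed that long-step primal-dual methods can need $\Omega(N^{1/3})$ iterations to reduce the gap by a constant factor. Deza, Nematollahi and Terlaky [4] used redundant constraints to push the central path along a Klee–Minty cube. With such cubes, Mut and Terlaky [10] obtained $N^{1/2-\epsilon}$ iterations for a predictor-corrector method. The exponential lower bound of Allamigeon, Benchimol, Gaubert and Joswig [2] uses data of exponential length.

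Our construction borrows three ideas. Nested bridges that reverse a flow many times go back to Zadeh [12]; see also Disser and Skutella [5]. Steering a small structure by many parallel constraints is the idea of [4]. Describing a monotone curve by the sum and difference of its coordinates is due to Minty [8].

Section 2 states the main theorem and outlines the proof. Section 3 constructs the problem. Section 4 shows that one dual slack oscillates, and Section 5 bounds the complementarity products. Section 6 counts the iterations, and Section 7 concludes.

## 2. The outline of the algorithm and the proof

The dual of $(P)$ is

$$(D)\qquad \max\ \sum_i a_iu_i+\sum_jb_jv_j\quad\text{subject to}\quad u_i+v_j+z_{ij}=c_{ij},\quad u_1=0,\quad z\ge0 .$$

A *point* $(x,u,v,z)$ is a pair of feasible solutions of $(P)$ and $(D)$. It is *interior* if $x,z>0$. We call $(i,j)$ an *arc* and $w_{ij}=x_{ij}z_{ij}$ its *product*. The least product is $w_{\min}$, and the average product is $\mu=x^Tz/N$.

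Algorithm **A** has constant parameters $0<\tau<\sigma<1$. It starts from

$$(1)\qquad x^0_{ij}=a_ib_j/r,\qquad u^0=0,\quad v^0=0,\quad z^0=c .$$

Iteration $k$ computes the direction that preserves the equality constraints and satisfies

$$(2)\qquad z^k_{ij}\Delta x_{ij}+x^k_{ij}\Delta z_{ij}=w^k_{ij}-\sigma\mu_k .$$

It subtracts $t_k$ times this direction from the current point. Here $t_k$ is the largest $t\in[0,1]$ for which all new products are at least $(1-t)w^k_{\min}+t\tau\mu_k$. The iterations stop when

$$(3)\qquad x_{ij}<\frac1{mn-m-n+2}\quad\text{or}\quad z_{ij}<\frac1{m+n}\qquad\text{for every arc }(i,j).$$

We treat a wider class of methods. Let $0<\gamma\le1/2$. A sequence of interior points is *$\gamma$-admissible* if it starts from (1), each step uses (2) with some $\sigma=\sigma_k\in[\gamma,1-\gamma]$ and some $t_k\in(0,1]$, and

$$(4)\qquad w^k_{\min}\ge\min\{w^0_{\min},\gamma\mu_k\}\qquad\text{for all }k .$$

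In Algorithm **A**, $\mu_k$ decreases and $w^{k+1}_{\min}\ge\min\{w^k_{\min},\tau\mu_k\}$. Hence its iterates are admissible with $\gamma=\min\{\tau,1-\sigma\}$.

**Theorem 1** *For each $\gamma\in(0,1/2]$ there are constants $c,C>0$ with the following property. Let $n\ge C$, $4\le m\le n$ and $n^C\le M\le2^{n^{1/3}}$. Then there is an $m\times n$ problem $(P)$ with positive integer data at most $M$ on which no $\gamma$-admissible sequence satisfies (3) in fewer than $c\,mn(\log M)/\lambda$ steps.*

In our problem, a constant fraction of the arcs together drive a flow of order $\sqrt{N\mu}$ through a small network. Each time $\mu$ falls by a suitable constant factor, the logarithm of one slack in this network has total variation $\Omega(\sqrt{N/\lambda})$. Condition (4) forces the squares of its changes in the individual steps to have a bounded sum. The Cauchy–Schwarz inequality then gives $\Omega(N/\lambda)$ steps. This happens at $\Omega(\log M)$ scales.

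We write $\delta$ for the change of a quantity in step $k$, and omit indices when they are clear. For every arc,

$$(5)\qquad z\,\delta x+x\,\delta z=-t(w-\sigma\mu),\qquad w^{k+1}=(1-t)w+t\sigma\mu+\delta x\,\delta z .$$

Feasibility gives $\sum\delta x\,\delta z=0$, where the sum is over all arcs. Hence

$$(6)\qquad \mu_{k+1}=(1-t+t\sigma)\mu_k,\qquad \gamma\le\gamma^{t}\le\mu_{k+1}/\mu_k\le1-\gamma t .$$

Throughout, $\log$ has base 2, $n$ is sufficiently large in terms of $\gamma$, and

$$\beta=\frac{\gamma}{2\ln(1/\gamma)}<\frac25,\qquad P=\lfloor M^{1/23}\rfloor .$$

We choose $C$ so that $P\ge n^{4/\beta}\ge n^{10}$. Implied constants are absolute in Sections 3 and 4, and may depend on $\gamma$ afterwards.

## 3. The transportation problem

Fix a sufficiently large odd absolute constant $B_0$. Given $B_1,\dots,B_d$, put $L_{-1}=1$ and $L_\ell=B_0B_1\cdots B_\ell$. Let $L^*=(\gamma^2/7)\sqrt{N/\lambda}$.

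**Lemma 2** *There are an integer $d$ with $1\le d\le\min\{m/4,\log^*n+1\}$ and odd integers $B_1,\dots,B_d\in[B_0,n^{3/5}]$ such that*

$$(7)\qquad \sum_{\ell=1}^d\frac1{B_\ell}\le\frac18,\qquad \log B_\ell\le\lambda L_{\ell-1}\quad(1\le\ell\le d),\qquad \frac{L^*}4\le L_d\le L^* .$$

**Proof:** Let $e\ge1$ be the largest integer with $e\le m/4$ and $\lambda_{e-1}\ge B_0$. Then $e\le\log^*n$. Either $\lambda_e=\lambda$ or $\lambda_e<B_0$, so $\lambda_e\le\lambda B_0$.

For $1\le\ell<e$, let $B_\ell$ be the largest odd integer at most $\lambda_{e-\ell}$. Then $L_{e-1}\le\log^2n$, so $K=L^*/L_{e-1}$ lies in $[n^{2/5},\sqrt N]$. If $m\le n^{1/5}$, take $d=e$ and let $B_e$ be the largest odd integer at most $K$. Otherwise take $d=e+1$ and let $B_e=B_{e+1}$ be the largest odd integer at most $\sqrt K$.

The bounds on $d$, $B_\ell$ and $L_d$ follow. The numbers $B_1,\dots,B_{e-1}$ at least double at each step, so $\sum1/B_\ell\le2/B_0+o(1)$. Finally, $\log B_1\le\lambda_e\le\lambda L_0$, and

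$$\log B_\ell\le\lambda_{e-\ell+1}\le B_{\ell-1}+2\le L_{\ell-1}\qquad(2\le\ell\le e).$$

If $d=e+1$, then also $\log B_{e+1}\le B_e\le L_e$. □

**Staircases.** For $0\le\ell\le d$, divide $[0,\infty)$ into the *blocks*

$$[0,L_\ell],\quad[L_\ell,2L_\ell],\quad[2L_\ell,4L_\ell],\quad\dots$$

Divide each block into $B_\ell$ equal *cells*. Let $\alpha_\ell$ be the continuous function with $\alpha_\ell(0)=0$ and slopes $+1,-1,\dots,+1$ on the successive cells of each block. Extend it to an odd function, reflecting the blocks and cells.

If $q\ge1$ is a power of 2, the values of $\alpha_\ell$ at the ends of the cells of $[qL_\ell,2qL_\ell]$ alternate between $qL_{\ell-1}$ and $2qL_{\ell-1}$. Moreover,

$$(8)\qquad |\alpha_\ell(s)|\le L_{\ell-1}+2|s|/B_\ell\ \text{ for all }s,\qquad 2\alpha_\ell(s/2)=\alpha_\ell(s)\ \text{ for }s\ge2L_\ell .$$

For $\varphi=\pm\alpha_\ell$, the *staircase* of $\varphi$ is the curve $\{(f,p):f-p=\varphi(f+p)\}$. As $f+p$ crosses a cell of slope $+1$, the coordinate $f$ increases by the length of the cell, while $p$ stays at an integer value. We call this value the *threshold* of the cell. On a cell of slope $-1$, only $p$ increases. By (8), points of the staircase with $f,p\ge0$ satisfy

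$$(9)\qquad p/2-L_d\le f\le2p+L_d .$$

**Links.** A *link* of level $\ell$ and profile $\varphi=\pm\alpha_\ell$, from supply point $i$ to supply point $i'$, is a set of demand points. It has one demand point $j$ for each cell on which $\varphi$ has slope $+1$ and whose threshold $\theta_j$ satisfies $|\theta_j|\le P$. The demand $b_j$ is the length of the cell, and

$$c_{ij}=\max\{\theta_j,0\},\qquad c_{i'j}=\max\{-\theta_j,0\}.$$

We also define a reference plan $\hat x$. It serves $j$ entirely from $i'$ if the cell is on the positive half-line, and entirely from $i$ otherwise.

The *flow* and the *tension* of the link at a point are

$$f=\sum_{j\text{ in the link}}(x_{ij}-\hat x_{ij}),\qquad p=u_i-u_{i'} .$$

By (9), $|f|\le3P$. For each $j$ in the link,

$$(10)\qquad z_{ij}-z_{i'j}=\theta_j-p .$$

**The problem.** Take supply points $g_\ell,h_\ell$ ($0\le\ell\le d$) and $m-2d-2$ further supply points. Number $h_d$ first, so that $u_{h_d}=0$. Let $U$ consist of $h_d$ and the further points. Then $|U|=m-2d-1\ge m/4$.

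Level 0 has one link, from $g_0$ to $h_0$, with profile $\alpha_0$. Each level $\ell\ge1$ has four links:

| number | from | to | profile |
|---|---|---|---|
| 1 | $g_\ell$ | $g_{\ell-1}$ | $\alpha_\ell$ |
| 2 | $h_{\ell-1}$ | $h_\ell$ | $\alpha_\ell$ |
| 3 | $g_\ell$ | $h_{\ell-1}$ | $-\alpha_\ell$ |
| 4 | $g_{\ell-1}$ | $h_\ell$ | $-\alpha_\ell$ |

The links use $O(d\,n^{3/5}\log P)\le n^{19/20}$ demand points. Put $H=P^8$. The remaining demand points are as follows.

- One is the *hub*, with demand $|U|H$. Its arcs from $U$ have cost 0 and $\hat x=H$. Its arc from $g_d$, called the *bypass*, has cost $P$.
- All others have demand $H$. Their arcs from $g_d$ have cost 0 and $\hat x=H$. Their arcs from $U$ have cost 0 and are called *clock arcs*.

Arcs with $\hat x=H$ are *heavy*. Every arc whose cost has not been specified is *barred* and has cost $P^{10}$. All unspecified entries of $\hat x$ are zero. Put $a_i=\sum_j\hat x_{ij}$. These supplies are positive integers, and $r\le P^9$.

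The problem of Theorem 1 has these supplies and demands, and the costs

$$c^*_{ij}=P^9(c_{ij}+P^{13})\le M .$$

The map $(x,u,v,z)\mapsto(x,P^9u,P^9(v+P^{13}),P^9z)$ takes points for $c$ to points for $c^*$, and it respects (2) and (4). We therefore work with the costs $c$. The initial point (1) then has $x^0\ge P^{-9}$ and $z^0\ge P^{13}$, so (4) gives

$$(11)\qquad \mu_0\ge P^4,\qquad w^k_{\min}\ge\min\{P^4,\gamma\mu_k\}.$$

While $\mu_k\ge1/\gamma$, every slack is at least $1/r$. Every slack for $c^*$ is then at least 1, and some $x_{ij}$ is at least 1. Thus *the test (3) fails as long as $\mu_k\ge1/\gamma$.*

At any point, let $f_\ell$ be the total flow of the links of level $\ell$ that leave $g_\ell$, and put

$$p_\ell=u_{g_\ell}-u_{h_\ell},\qquad s_\ell=f_\ell+p_\ell,\qquad\kappa_\ell=f_\ell-p_\ell .$$

Let $X$ be the sum of $x$ over the clock arcs, and let $\xi$ be the value of $x$ on the bypass.

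**Lemma 3** *The following hold at every point with $1\le\mu\le P^4/N$.*

*(a) The barred arcs carry a total of at most $P^{-6}$, and each has $z=P^{10}+O(P^5)$. Also $|u_i|\le P^5$ for all $i$, and $\xi\le N\mu/P$.*

*(b) Each clock arc has $z=p_d+O(P^{-4})$, and the bypass has $z=P-p_d+O(P^{-4})$. In particular, $-1\le p_d\le P+1$.*

*(c) $X=f_d+\xi+O(P^{-6})=O(P^3)$, and each heavy arc has $x=H+O(P^3)$.*

*(d) If $N\mu\le P^2/256$, every link has $|p|\le8\sqrt{N\mu}\le P/2$.*

**Proof:** The plan $\hat x$ is feasible and $c^T\hat x=0$. Therefore

$$N\mu=c^Tx+\hat x^Tz ,$$

and all terms on the right are nonnegative. This bounds $\xi$ and the barred flow. It also gives $z\le P^{-4}$ on heavy arcs, and $z\le P^4$ wherever $\hat x>0$.

The heavy arcs into the hub give $|u_i|\le P^{-4}$ for $i\in U$. Together with the other heavy arcs, this proves (b). Applying (10) to a positive and a negative cell gives $|p|\le P+P^4$ for every link. Hence $|u_i|\le P^5$ for all $i$. Each demand point has an arc with $\hat x>0$, so $|v_j|\le2P^5$. This proves (a).

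The supply constraint at $g_d$ gives the formula for $X$. The supply constraints on $U$ and the demand constraints then give the rest of (c).

For (d), put $y=8\sqrt{N\mu}$ and suppose that a link has $p>y$. By (9), its positive cells with threshold at most $y/2$ have total demand at least $y/4-L_d\ge y/8$. By (10), $\hat x^Tz\ge y^2/16>N\mu$, a contradiction. The case $p<-y$ is symmetric. □

## 4. Oscillation of a slack

All points in this section satisfy $1\le\mu\le P^2/(256N)$.

**Theorem 4** *Let $q\ge2$ be a power of 2 such that $W=q^2/\lambda$ lies in $[L_d^2,P^2/(4n)]$. Consider a continuous curve of interior points on which all products are at most $W$. Suppose that $s_d\ge2qL_d$ at its start and $s_d\le qL_d$ at its end. Then, for some arc, the total variation of $\ln z$ along the curve is at least $L_d/(2B_0)$.*

The proof rests on two lemmas. The first shows that each link stays near its staircase. Define the *defect* of a link to be $|f-p-\varphi(f+p)|$.

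**Lemma 5** *Consider a link of level $\ell$, and put $B=B_\ell$.*

*(a) If the products on its unbarred arcs have sum at most $W\in[1,P^2/4]$, its defect is $O(\sqrt W)$.*

*(b) If each of these products is at most $W\in[L_d^2,P^2/(4n)]$, its defect is $O(\sqrt{BW})$.*

*(c) If in (b) also $|p|\ge B\sqrt{W\log B}$, its defect is $O(\sqrt{W\log B})$.*

**Proof:** Let the link run from $i$ to $i'$, and put $W_j=\max\{w_{ij},w_{i'j}\}$. For $0<\rho\le P/2$, let

$$R=\sum_{j:\ |\theta_j-p|>\rho}\min\left\{b_j,\frac{W_j}{|\theta_j-p|}\right\}.$$

By (10), the $j$th term bounds $x_{ij}$ if $\theta_j>p+\rho$, and it bounds $x_{i'j}$ if $\theta_j<p-\rho$. Let $F^-(y)$ and $F^+(y)$ be the least and greatest flows on the staircase at tension $y$. Since $|p|\le P/2$ and the barred flow is at most 1,

$$F^-(p-\rho)-R-1\le f\le F^+(p+\rho)+R .$$

Thus $(f,p)$ is within $\ell_1$-distance $\rho+R+1$ of the staircase. As $\varphi$ is 1-Lipschitz, the defect is at most $2(\rho+R+1)$. Taking $\rho=\sqrt W$ proves (a).

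For (b) and (c), we estimate $R$ block by block. The two blocks adjacent to 0 contribute at most $2L_d\le2\sqrt W$. Any other block, with cell length $e$, has at most $B$ demand points, each of demand $e$. Their thresholds are spaced by $e$ and have absolute values in $[Be/4,2Be]$.

Put $e_0=|p|/B$, and call such a block *near* if $e_0/4<e<8e_0$. There are $O(1)$ near blocks. In a block that is not near, $|\theta_j-p|\ge B\max\{e,e_0\}/8$. Its contribution is therefore at most

$$(12)\qquad \min\{Be,\ 8W/\max\{e,e_0\}\}.$$

For (b), take $\rho=\sqrt{BW}$. A near block contributes at most $BW/\rho=\rho$. The cell length doubles from block to block, so the terms (12) have sum $O(\sqrt{BW})$.

For (c), take $\rho=\sqrt{W\log B}\le e_0$. Summing a harmonic series shows that a near block contributes

$$O\big(W/\rho+(W/e_0)\log B\big)=O(\rho).$$

The terms (12) have sum $O\big((W/e_0)\log(2Be_0^2/W)\big)$. This is also $O(\rho)$, because $e_0\ge\sqrt W$ implies $(W/e_0)\log(2e_0^2/W)=O(\sqrt W)$. □

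The second lemma describes one level. Let $D_\ell$ be 1 plus the largest defect of a link of level at most $\ell$.

**Lemma 6** *There is an absolute constant $C_1$, independent of $B_0$, such that the following holds with*

$$E_\ell=C_1^{\ell+1}\left(|s_\ell|/L_\ell+D_\ell\right).$$

*For $0\le\ell\le d$, we have $|\kappa_\ell|\le E_\ell$. For $\ell\ge1$, we also have $|s_{\ell-1}-2\alpha_\ell(s_\ell/2)|\le E_\ell$, and each link of level $\ell$ satisfies $|f+p-s_\ell/2|\le E_\ell$.*

**Proof:** For $\ell=0$, (8) gives $|\kappa_0|\le D_0+2|s_0|/L_0$.

Let $\ell\ge1$ and put $E=D_\ell+|\kappa_{\ell-1}|$. In this proof, $\approx$ means equality up to $O(E)$. Denote the flows and tensions of the four links by $f^{(i)},p^{(i)}$. Put $s^{(i)}=f^{(i)}+p^{(i)}$ and $\kappa^{(i)}=f^{(i)}-p^{(i)}$.

Link flows are conserved at the supply points $g_i,h_i$ ($i<\ell$), with total error at most twice the barred flow. Hence

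$$f_\ell=f^{(1)}+f^{(3)}\approx f^{(2)}+f^{(4)},\qquad f_{\ell-1}\approx f^{(1)}-f^{(4)}\approx f^{(2)}-f^{(3)} .$$

The tensions satisfy

$$p_\ell=p^{(1)}+p^{(4)}=p^{(2)}+p^{(3)},\qquad p_{\ell-1}=p^{(3)}-p^{(1)}=p^{(4)}-p^{(2)} .$$

Adding and subtracting these relations gives

$$(13)\qquad s^{(1)}+s^{(2)}\approx s_\ell+\kappa_{\ell-1}\approx s_\ell,\qquad s^{(3)}+s^{(4)}\approx s_\ell-\kappa_{\ell-1}\approx s_\ell,$$

$$(14)\qquad s^{(1)}-s^{(2)}\approx\kappa^{(4)}-\kappa^{(3)},\qquad s^{(3)}-s^{(4)}\approx\kappa^{(2)}-\kappa^{(1)},$$

$$(15)\qquad \kappa^{(1)}+\kappa^{(2)}\approx\kappa_\ell+s_{\ell-1},\qquad\kappa^{(3)}+\kappa^{(4)}\approx\kappa_\ell-s_{\ell-1}.$$

By the definition of the defect, $\kappa^{(i)}\approx\alpha_\ell(s^{(i)})$ for $i=1,2$, and $\kappa^{(i)}\approx-\alpha_\ell(s^{(i)})$ for $i=3,4$.

Put $a=(s^{(1)}-s^{(2)})/2$, $b=(s^{(3)}-s^{(4)})/2$ and

$$\psi(y)=\tfrac12\big(\alpha_\ell(s_\ell/2+y)-\alpha_\ell(s_\ell/2-y)\big).$$

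The function $\psi$ is odd and 1-Lipschitz. By (13) and (14), $a\approx\psi(b)$ and $b\approx-\psi(a)$. Thus $|a|\approx|b|$, so $b\approx\epsilon a$ for a sign $\epsilon$. The two relations now read $a\approx\epsilon\psi(a)$ and $a\approx-\epsilon\psi(a)$. Hence $a\approx0$ and $b\approx0$.

It follows that $s^{(i)}\approx s_\ell/2$ for all $i$. Then (15) gives $\kappa_\ell\approx0$ and $s_{\ell-1}\approx2\alpha_\ell(s_\ell/2)$. So all the quantities to be bounded are at most $C_0E$, for an absolute constant $C_0\ge1$.

It remains to bound $E$. Put $C_1=8C_0$. By (8),

$$|s_{\ell-1}|\le2L_{\ell-1}+2|s_\ell|/B_\ell+C_0E .$$

The induction hypothesis gives

$$E\le D_\ell+C_1^\ell\left(2+2|s_\ell|/L_\ell+C_0E/L_{\ell-1}+D_\ell\right).$$

Since $L_{\ell-1}\ge B_0^\ell$, the coefficient of $E$ on the right is at most $1/2$ when $B_0\ge2C_0C_1$. Hence $E\le8C_1^\ell(|s_\ell|/L_\ell+D_\ell)$, that is, $C_0E\le E_\ell$. □

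**Proof of Theorem 4:** The constants in Lemmas 5 and 6 do not depend on $B_0$, so we may take $B_0$ large compared with them. Put $\eta_\ell=2^{-\ell-6}$. We first show that, at every point of the curve and for $1\le\ell\le d$,

$$(16)\qquad s_\ell\in[qL_\ell,2qL_\ell]\quad\Longrightarrow\quad|s_{\ell-1}-\alpha_\ell(s_\ell)|\le\eta_{\ell-1}\,qL_{\ell-1}.$$

Lemma 5(b) gives $D_\ell=O(q\sqrt{L_\ell})$. As $L_\ell\ge B_0^{\ell+1}$, we obtain $D_\ell\le E_\ell\le qL_\ell/100$. By Lemma 6 and (8), each link of level $\ell$ has $f+p\ge0.49\,qL_\ell$ and $|f-p|\le qL_\ell/10$. Using (7), we get

$$p\ge qL_\ell/6\ge B_\ell\,q\sqrt{L_{\ell-1}}\ge B_\ell\sqrt{W\log B_\ell}.$$

So Lemma 5(c) applies at level $\ell$. Together with Lemma 5(b) at the lower levels, it improves the estimate to $D_\ell=O(q\sqrt{L_{\ell-1}})$. Hence

$$E_\ell=O\big(C_1^{\ell+1}q\sqrt{L_{\ell-1}}\big)\le\eta_{\ell-1}\,qL_{\ell-1}.$$

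Now (16) follows from Lemma 6 and (8).

A *pass of level $\ell$* is a part of the curve along which $s_\ell$ goes from one end to the other of the interval

$$I_\ell=[(1+\eta_\ell)qL_\ell,\ (2-\eta_\ell)qL_\ell].$$

The curve contains a pass of level $d$. During a pass of level $\ell\ge1$, the value $s_\ell$ visits in order the ends of cells lying in $I_\ell$. There are at least $(1-2\eta_\ell)B_\ell-1$ of these. By (16), at these visits $s_{\ell-1}$ is alternately at most the left end and at least the right end of $I_{\ell-1}$.

Thus each pass of level $\ell$ contains at least $(1-2\eta_\ell-2/B_\ell)B_\ell$ nonoverlapping passes of level $\ell-1$. By (7), the curve contains at least $B_1\cdots B_d/2=L_d/(2B_0)$ nonoverlapping passes of level 0.

In the link of level 0, fix a demand point $j$ with $b_j=q$ and $\theta_j\in[0.7qB_0,0.8qB_0]$. When $s_0\in I_0$, Lemmas 5(b) and 6 give $|\kappa_0|=O(q\sqrt{B_0})$. Recall that $p_0=(s_0-\kappa_0)/2$.

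At the right end of $I_0$, we have $p_0\ge0.9qB_0$. By (10), $z_{h_0j}\ge qB_0/10$.

At the left end, we have $p_0\le0.6qB_0$, so $z_{g_0j}\ge qB_0/10$. Since products are at most $q^2$, this gives $x_{g_0j}\le q/4$, then $x_{h_0j}\ge q/2$, and then $z_{h_0j}\le2q$.

Hence $\ln z_{h_0j}$ changes by at least 1 in every pass of level 0. □

## 5. Bounds on the products

Theorem 4 needs an upper bound on the products, whereas (4) gives only a lower bound. We now show that the upper bound holds automatically in our problem. Fix a $\gamma$-admissible sequence. Every $o(\cdot)$ below is uniform in $m$, $M$, the sequence and the index, as $n\to\infty$.

**Theorem 7** *At every iterate with $N^2\le\mu_k\le P$, all products are at most $3\mu_k/\gamma^2$, and*

$$(17)\qquad \tfrac12\sqrt{N\mu_k}\le s_d\le3\sqrt{N\mu_k}.$$

We derive this from three lemmas. First we record some facts about a step with $1/\gamma\le\mu_k\le P^4/N$. By (11), all products at iterate $k$ are at least $\gamma\mu_k$. By (5),

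$$\delta x\,\delta z\le\frac{t^2(w-\sigma\mu)^2}{4w}\le\frac{t^2}4\left(w+\frac\mu\gamma\right).$$

Therefore

$$(18)\qquad w^{k+1}\le(1-t+t^2/4)\,w+t\mu/\gamma .$$

We also have

$$(19)\qquad \delta x\,\delta z\le\min\{|\delta x|/x,\ |\delta z|/z\}\cdot t\,|w-\sigma\mu| .$$

Indeed, if $\delta x$ and $\delta z$ have the same sign, each relative change is at most $t|w-\sigma\mu|/w$ in absolute value.

Divide the arcs into three sets. The set $\mathcal G$ contains all arcs into demand points of links, including barred arcs. The set $\mathcal C$ contains the clock arcs. The set $\mathcal R$ contains the rest. Their sizes satisfy

$$N_G=|\mathcal G|\le n^{-1/20}N,\qquad N_C=|\mathcal C|\ge N/8 .$$

Let $G_k$ and $S_k$ be the sums of the products over $\mathcal G$ and $\mathcal C$. Then

$$(20)\qquad S=Xp_d+O(1),\qquad\sum_{\mathcal C}\delta x\,\delta z=\delta X\,\delta p_d+O(1),\qquad\sum_{\mathcal G}\delta x\,\delta z=-\delta f_d\,\delta p_d+O(1).$$

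The first two relations follow from Lemma 3(b) and (c). The third is a form of Tellegen's identity for networks. To prove it, note that the demands are fixed, so

$$\sum_{\mathcal G}\delta x\,\delta z=-\sum_i\delta u_i\sum_{j:(i,j)\in\mathcal G}\delta x_{ij}.$$

The term of $h_d$ is zero. Up to changes in barred flows, the inner sum is $\delta f_d$ for $i=g_d$ and zero for every other $i\ne h_d$. By Lemma 3(a), the total error is $O(P^5P^{-6})$.

**Lemma 8** *Let $Z\ge0$, and let $Y_k\ge0$ be defined on an interval of indices beginning at $k_0$.*

*(a) If $Y_{k+1}\le(1-t_k+\gamma t_k/2)Y_k+t_k\mu_kZ$ throughout, then*

$$Y_k/\mu_k\le2Z/\gamma+(Y_{k_0}/\mu_{k_0})(\mu_k/\mu_{k_0})^\beta .$$

*(b) If $Y_{k+1}\le(1-3t_k/4)Y_k+t_k\mu_kZ$ throughout, then*

$$Y_k\le\max\{Y_{k_0},2Z\mu_{k_0}\}(\mu_k/\mu_{k_0})^\beta .$$

**Proof:** By (6) and the choice of $\beta$,

$$1-\gamma t/2\le\gamma^{\beta t}\le(\mu_{k+1}/\mu_k)^\beta .$$

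For (a), put $y_k=Y_k/\mu_k-2Z/\gamma$. Since $\sigma\ge\gamma$,

$$y_{k+1}\le\frac{1-t+\gamma t/2}{1-t+\sigma t}\,y_k .$$

The factor lies in $[0,1-\gamma t/2]$, which proves (a).

For (b), call the claimed bound $V_k$. Since $\beta<1$, we have $V_k\ge2Z\mu_k$. If $Y_k\le V_k$, then $Y_{k+1}\le(1-t/4)V_k\le V_{k+1}$. □

Put $\omega=n^{-\beta/40}$. The next lemma shows that $\mathcal G$ holds a small share of the gap before the oscillations that we count begin.

**Lemma 9** *If $\gamma\omega P^2\le N\mu_k\le P^2$, then $G_k=O(\omega N\mu_k)$.*

**Proof:** Let $k_0$ be the first index with $N\mu\le P^4$, and let $k_1$ be the first with $N_G\mu\le P^2$. Consider a step between them.

If $t\le\gamma$, summing (18) over $\mathcal G$ gives the hypothesis of Lemma 8(a) for $G$, with $Z=N_G/\gamma$.

If $t>\gamma$, we use $|f_d|\le6P$ and Lemma 3(b). By (20),

$$\sum_{\mathcal G}\delta x\,\delta z=O(P^2)=O(t\mu N_G).$$

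So (5) gives the same hypothesis with $Z=O(N_G)$.

Now $G_{k_0}\le N\mu_{k_0}$ and $\mu_{k_1}/\mu_{k_0}\le1/P$. Hence $G_{k_1}/\mu_{k_1}\le O(N_G)+NP^{-\beta}=O(N_G)$. From $k_1$ on, apply Lemma 8(b), using (18) and $\gamma P^2<N_G\mu_{k_1}\le P^2$. This gives $G_k=O\big(P^2(N_G\mu_k/P^2)^\beta\big)$. In the stated range,

$$\frac{G_k}{N\mu_k}=O\left(\Big(\frac{P^2}{N\mu_k}\Big)^{1-\beta}\Big(\frac{N_G}N\Big)^\beta\right)=O(\omega^{-1}\omega^2)=O(\omega).\qquad\square$$

**Lemma 10** *If $N^2\le\mu_k\le\omega P^2/N$, then (17) holds and $t_k\le\gamma$.*

**Proof:** Let $k_2$ and $k_3$ be the first indices with $N\mu\le\sqrt\omega P^2$ and $N\mu\le\omega P^2$, respectively. We use induction on $k\ge k_3$, assuming that $t_l\le\gamma$ for $k_3\le l<k$. We have

$$(21)\qquad G_l=O(\omega N\mu_l)\qquad(k_2\le l\le k+1),$$

with a constant independent of $k$. For $l\le k_3$, this is Lemma 9. For $k_3\le l\le k$, it follows from (18) and Lemma 8(a). For $l=k+1$, it follows from (18) and (6).

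We next bound $S_k$ from below. Consider a step $l$ with $k_2\le l<k$. Since $p_d$ is the sum of two tensions, Lemma 3(d) gives $|p_d|\le16\sqrt{N\mu_l}=o(P)$ at both ends of the step. By Lemma 3, the relative change of $z$ is $o(1)$ on the bypass and on barred arcs. The relative change of $x$ is $o(1)$ on heavy arcs. So (19) gives

$$\sum_{\mathcal R}\delta x\,\delta z\le o(t_lN\mu_l).$$

The same bound holds for $\mathcal G$, by (21) and the inequality preceding (18). The sum over all arcs is zero, so (5) and (6) give

$$N_C\mu_{l+1}-S_{l+1}\le(1-t_l)(N_C\mu_l-S_l)+o(t_lN\mu_l).$$

Apply Lemma 8(a) to $\max\{0,N_C\mu_l-S_l\}$. As $\mu_k/\mu_{k_2}=O(\sqrt\omega)$, we obtain

$$(22)\qquad S_k\ge(1-o(1))N_C\mu_k .$$

Put $Q=\sqrt{N\mu_k}$, and consider the iterates $k$ and $k+1$. At both, $|p_d|\le16Q$ and $\xi\le\sqrt\omega\,Q$. Lemma 5(a) and (21) give $D_d=O(\sqrt\omega\,Q)$. Also $C_1^{d+1}=n^{o(1)}$ and $L_d\ge n^{1/3}$. Since $s_d=2p_d+\kappa_d$, Lemma 6 gives $\kappa_d=o(Q)$. By Lemma 3(c) and (20), both iterates therefore satisfy

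$$(23)\qquad f_d=p_d+o(Q),\qquad X=p_d+o(Q),\qquad S=p_d^2+o(Q^2).$$

By (22), $(1/8-o(1))Q^2\le S_k\le Q^2$. Since $p_d\ge-1$, this proves (17).

Finally, summing (5) over $\mathcal G$ and using $G_{k+1}\ge0$ and (20), we get

$$\delta f_d\,\delta p_d\le G_k+N_G\mu_k+O(1)=o(Q^2).$$

By (23), $\delta p_d=o(Q)$. Thus both $S_{k+1}-S_k$ and $\sum_{\mathcal C}\delta x\,\delta z$ are $o(Q^2)$. Summing (5) over $\mathcal C$ now gives

$$t_k\,(S_k-\sigma_kN_C\mu_k)=o(Q^2).$$

By (22) and $\sigma_k\le1-\gamma$, the expression in parentheses is at least $(\gamma/8-o(1))Q^2$. Hence $t_k=o(1)$, and so $t_k\le\gamma$. □

**Proof of Theorem 7:** Lemma 10 gives (17). It also shows that all steps from $k_3$ to $k$ have size at most $\gamma$. By (18), Lemma 8(a) applies to each single product with $Z=1/\gamma$. Since $\mu_k/\mu_{k_3}\le N/(\gamma\omega P)\le P^{-1/2}$,

$$w^k/\mu_k\le2/\gamma^2+NP^{-\beta/2}\le3/\gamma^2.\qquad\square$$

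## 6. Computational complexities

Theorem 1 follows from Theorems 4 and 7 and one more lemma.

**Lemma 11** *Let $k'<k''$ and $\mu_{k'}\le144\gamma^{-2}\mu_{k''}$. Suppose that an arc has $\gamma\mu_k\le w^k\le3\mu_k/\gamma^2$ for $k'\le k\le k''$. Then its slack satisfies*

$$\sum_{k=k'}^{k''-1}\big|\ln(z^{k+1}/z^k)\big|=O\big(\sqrt{k''-k'}\big).$$

**Proof:** Put $y_k=\delta z/z$ and $\phi(y)=y-\ln(1+y)\ge0$. By (5),

$$\ln\frac{w^{k+1}}{w^k}\le\frac{\delta x}x+\frac{\delta z}z-\phi(y_k)\le\frac{t_k}\gamma-\phi(y_k).$$

By (6), $\sum t_k\le\gamma^{-1}\ln(\mu_{k'}/\mu_{k''})=O(1)$. Also $\ln(w^{k'}/w^{k''})\le O(1)$. Hence $\sum\phi(y_k)=O(1)$.

In particular, all $y_k$ lie in a compact subinterval of $(-1,\infty)$ that depends only on $\gamma$. On this interval, $\ln^2(1+y)=O(\phi(y))$. Thus $\sum\ln^2(1+y_k)=O(1)$, and the Cauchy–Schwarz inequality gives the result. □

**Proof of Theorem 1:** Consider a $\gamma$-admissible sequence that eventually satisfies (3). By Section 3, this does not happen before $\mu_k<1/\gamma$.

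Let $q$ be a power of 2 such that

$$\nu=q^2L_d^2/N\in[\,9N^2/\gamma,\ \gamma P/16\,].$$

Since $P\ge n^{10}$, there are $\Omega(\log P)=\Omega(\log M)$ such values of $q$. Let $k'$ be the last index with $\mu\ge16\nu$, and let $k''$ be the first with $\mu\le\nu/9$. By (6),

$$(24)\qquad N^2\le\gamma\nu/9\le\mu_k\le16\nu/\gamma\le P\qquad(k'\le k\le k'').$$

By (17), $s_d\ge2qL_d$ at iterate $k'$, and $s_d\le qL_d$ at iterate $k''$.

Join these iterates in order by line segments. A point on a segment is obtained by taking a smaller step, so (18) applies to it. Hence Theorem 7 bounds the products on the segment from iterate $k$ by $3\mu_k/\gamma^2\le48\nu/\gamma^3$. By (7),

$$W=q^2/\lambda\ge49\nu/\gamma^4 .$$

So all products on the polygon are at most $W$. Also $q\ge2$ and $L_d^2\le W\le NP\le P^2/(4n)$.

Theorem 4 now gives an arc for which $\ln z$ has total variation at least $L_d/(2B_0)$ on the polygon. Since $z$ is affine on each segment, this variation equals the sum in Lemma 11. That lemma applies by (11), (24) and Theorem 7. Therefore

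$$k''-k'=\Omega(L_d^2)=\Omega(N/\lambda).$$

By (24), each step is counted for only $O(1)$ values of $q$. Summing over $q$ gives $\Omega(N(\log M)/\lambda)$ steps, all taken before (3) holds. □

Lemma 5 of [9] states that Algorithm **A** stops within $O(mn\log nM)$ iterations on every problem $(P)$. Combining it with Theorem 1 gives the following.

**Corollary 12** *Fix $0<\tau<\sigma<1$. There is a constant $C$ such that, for $n\ge C$, $4\log^*n\le m\le n$ and $n^C\le M\le2^{n^{1/3}}$, the worst-case number of iterations of Algorithm* **A** *is $\Theta(mn\log nM)$.*

The implementation in [9] forms an $m\times m$ matrix in each iteration, which takes $\Theta(m^2n)$ operations with ordinary matrix multiplication. For that implementation and in the range of Corollary 12, the term $m^3n^2\log nM$ in [9, Theorem 4] is therefore attained. On the same problems, Algorithm **A** takes $\Omega(m)$ times as many iterations as Algorithm **B**.

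## 7. Conclusions

For large $n$, $4\le m\le n$ and $n^C\le M\le2^{n^{1/3}}$, we have constructed transportation problems on which Algorithm **A** takes

$$\Omega(mn(\log M)/\lambda)$$

iterations, where $\lambda$ is the $\lfloor m/4\rfloor$-fold iterated logarithm of $n$. This matches the upper bound of [9] when $m\ge4\log^*n$. The lower bound holds for every choice of step sizes in $(0,1]$ and centering parameters in $[\gamma,1-\gamma]$ that maintains (4).

We have not treated $m=2,3$ or larger $M$. We also do not know whether the factor $\lambda$ can be removed for fixed $m$. In our proof it comes from the harmonic sum in Lemma 5(c), and each further level of links replaces it by its logarithm.
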